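# Near-Optimal Margin-Free Mistake Guarantees in Online Strategic Classification with I.I.D. Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, each agent sees the learner's rule and may alter their features at a known norm cost. Existing mistake bounds for linearly separable agents require a margin or a special distribution. We study what is possible with neither, for $T$ agents drawn i.i.d. from an arbitrary unknown density in a fixed dimension $d$.

For separable agents and every norm, we give an algorithm that makes $O(\log^2T)$ expected mistakes by posting unions of $O(\log T)$ halfspaces. For the Euclidean norm and $d\ge3$, every learner makes $\Omega((\log T/\log\log T)^2)$ expected mistakes on some separable distribution, whatever acceptance sets it posts. The non-strategic rate is $\Theta(\log T)$, so in this setting manipulation costs essentially one logarithm. That logarithm disappears if the true features of positively labeled agents are disclosed.

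Label noise widens the gap. For the Euclidean norm and $d\ge2$, noise bounded by any fixed $\eta\in(0,1/2)$ forces regret $\Omega(\sqrt{\eta T})$, although polylogarithmic regret is possible without manipulation. A nearly matching regret of $O(\sqrt{dT\log T})$ is attainable for arbitrary labels, even when manipulations are charged along with mistakes.

## 1 Introduction

A lender who publishes an approval rule changes the applications that it receives. Applicants who fall slightly short adjust their reported features until they pass. The lender can anticipate this by raising the bar, after which the intended applicants are approved. This corrects the decisions but not the data. Agents near the boundary, whose features matter most for learning, no longer report those features when they are approved.

For separable agents with margin $d_*>0$, Shen et al. (2024) show that this loss of information can be overcome. Under convexity conditions on the norm, their strategic max-margin algorithm makes finitely many mistakes. It also induces finitely many manipulations when $d_*$ exceeds the distance that an agent is willing to move. These bounds diverge as $d_*\to0$.

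Classification without manipulation has a second guarantee that needs no margin. On $T$ i.i.d. separable examples, $O(d\log T)$ expected mistakes suffice for every distribution (Haussler et al., 1994), and the logarithm is necessary already for thresholds. We ask whether this guarantee survives strategic behavior. We show that it does not, and we identify the rate that replaces it.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016). Online versions with continuous features are studied by Dong et al. (2018), Chen et al. (2020) and Ahmadi et al. (2021). The last of these introduces the shifted decision boundary and proves margin-based mistake bounds. Our agent model is that of Shen et al. (2024), who treat general norms and count manipulations as well as mistakes.

Two margin-free results are closest to ours. Balcan and Beyhaghi (2025) reach error $\varepsilon$ after $\widetilde O(d\log(1/\varepsilon))$ mistakes, for Euclidean costs, homogeneous halfspaces and uniformly distributed features. Hutton et al. (2026) obtain regret $O(\sqrt{T\log|\mathcal H|})$ for a finite class $\mathcal H$ on a manipulation graph, improving on Ahmadi et al. (2023). Bounds through the Littlestone dimension, such as those of Cohen et al. (2024), are infinite for halfspaces. For an arbitrary separable distribution, the best earlier guarantee that we know is $O(\sqrt{dT})$, obtained by rejecting $\sqrt{dT}$ agents and then committing to a classifier.

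Our algorithm uses several known ideas. Its reweighting follows Clarkson (1995) and boosting by filtering (Schapire, 1990). Gluch and Urbanke (2021) use boosting to learn from random counterexamples with majority votes. Their method does not apply here, since a majority vote generally cannot be enforced on strategic agents, and false positives conceal their features. Replacing a vote over halfspaces by one central halfspace is also a known device; see Bousquet et al. (2020).

### 1.2 Outline and contributions

Section 2 defines the model, Section 3 describes the algorithm, Section 4 proves the upper bounds, and Section 5 proves the lower bounds. All results concern i.i.d. agents whose features have a density.

- For separable agents, any norm and fixed $d$, we obtain $O(\log^2T)$ expected mistakes (Theorem 1). No margin or bound on the features is needed. The algorithm posts unions of halfspaces, so an agent is accepted on passing any one of several linear tests.
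- For the Euclidean norm and $d\ge3$, this is optimal up to a factor $(\log\log T)^2$ (Theorem 4). The lower bound covers randomized learners that post arbitrary closed sets.
- If the true features of positively labeled agents are disclosed after each prediction, the separable rate returns to $O(\log T)$ (Theorem 2). Manipulation by these agents never causes a mistake directly, yet without it the extra logarithm vanishes.
- For the Euclidean norm and $d\ge2$, bounded label noise forces regret of order $\sqrt T$ (Theorem 5). Theorem 3 nearly matches this for any norm and arbitrary labels, while also charging for manipulations. Its proof is a short adaptation of known methods.

For the Euclidean norm and fixed $d\ge3$, the worst-case regret is therefore as follows.

| Labels | Without manipulation | Strategic lower bound | Strategic upper bound |
|---|---|---|---|
| Separable | $\Theta(\log T)$ | $\Omega\big((\log T/\log\log T)^2\big)$ | $O(\log^2T)$ |
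| Noise at most a fixed $\eta\in(0,\frac12)$ | $O(\log^2T)$ (Massart and Nédélec, 2006) | $\Omega(\sqrt T)$ | $O(\sqrt{T\log T})$ |

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sign}(0)=+1$. The dual of $\|\cdot\|$ is $\|\cdot\|_*$. A classifier $w=(y,b)$ with $y\ne0$ is identified with the function $w(x)=y^\top x+b$. Unless stated otherwise, constants $C,C_0,C_1$ and $c_d>0$ depend only on $d$, and $C$ may change from line to line. Throughout, $T\ge3$.

## 2 Problem Setting

### 2.1 Manipulation and agent responses

An agent has a feature vector $A\in\mathbb R^d$ and a label $\ell\in\{\pm1\}$. The learner posts a closed set $S\subseteq\mathbb R^d$ and predicts $+1$ exactly for reports in $S$. The agent maximizes the predicted label minus the cost of the report.

**Assumption 1 (Cost).** Reporting $x$ costs $c\|x-A\|$, where $c>0$ and the norm are known.

Put $\rho=2/c$. If $\operatorname{dist}(A,S)\le\rho$, the agent reports a nearest point of $S$ and is *accepted*. Otherwise the agent reports $A$ and is *rejected*. Ties between nearest points are broken by a fixed measurable rule.

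To *post $w$* means to post $S_w=\{x:w(x)\ge\rho\|y\|_*\}$. An agent is then accepted if and only if $w(A)\ge0$, and manipulates if and only if $0\le w(A)<\rho\|y\|_*$. A union $\bigcup_{i\in I}S_{w_i}$ rejects exactly the agents with $w_i(A)<0$ for all $i\in I$. In particular, the empty union rejects everyone.

As in Shen et al. (2024), the direction of manipulation against a halfspace is known.

**Assumption 2 (Direction).** When $w=(y,b)$ is posted, agents move along a known vector $v(y)$ with $\|v(y)\|=1$ and $y^\top v(y)=\|y\|_*$.

This holds automatically for the Euclidean norm.

### 2.2 Online strategic classification problem

In each round the learner posts a set, possibly chosen at random. The agent responds to the realized set, and the learner observes the report and the label.

**Assumption 3 (Data).** The pairs $(A_t,\ell_t)$ are i.i.d. from an unknown distribution, and $A_t$ has a density.

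The distribution has *noise at most $\eta$* if some classifier $w_*$ satisfies $\mathbb P(\ell\ne\operatorname{sign}w_*(A)\mid A)\le\eta$ almost surely. It is *separable* if this holds with $\eta=0$.

Let $P^\pm(E)=\mathbb P(A\in E,\ \ell=\pm1)$, and define
$$\mathrm{FN}(w)=P^+\{w<0\},\qquad \mathrm{FP}(w)=P^-\{w\ge0\},\qquad \operatorname{err}(w)=\mathrm{FN}(w)+\mathrm{FP}(w).$$
The *regret* is the expected number of mistakes in $T$ rounds minus $T\inf_w\operatorname{err}(w)$.

## 3 Algorithms

In this section the agents are separable. The learner faces two linked difficulties. To learn the features of its false positives, it needs a classifier that rejects them while rejecting almost no positive agents. To find such a classifier, it needs the features of positive agents near the boundary, and each such observation costs a mistake.

### 3.1 Initialization

Reject the first agent. Then post whichever of $\emptyset$ and $\mathbb R^d$ predicts that agent's label, until the other label appears. This costs at most two mistakes and reveals one true feature vector of each label. If $D$ is the larger of their norms, then $|b_*|\le D\|y_*\|_*$.

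Cover the dual unit sphere by at most $17^d$ closed dual balls $Y$ of radius $1/8$ centered on it. For each ball, form the convex cone
$$Q=\{t(y,b):t>0,\ y\in Y,\ |b|\le D\}.$$
One of these cones contains $w_*$. For $y,y'\in Y$ we have $y'^\top v(y)\ge\|y\|_*-\|y-y'\|_*\ge5/8$. Hence, if $v=v(y)$ for some $(y,b)\in Q$, the set
$$Q_v=\{(y',b')\in Q:\ y'^\top v=1\}$$
is compact and convex, has dimension at most $d$, and meets every ray of $Q$.

We run one copy of Algorithm 3 below for each cone. Each round goes to a copy with the fewest mistakes so far. A copy maintains the convex set
$$V=\{w\in Q:\ \ell\,w(A)\ge0\text{ for every agent that this copy has rejected}\},$$
and is retired if $V$ becomes empty.

### 3.2 Reducing false negatives

Fix a direction $v$ as above and a point $s\in\mathbb R^d$. A *candidate* is a minimizer of $w(s)$ over the current set $V\cap Q_v$. Among the remaining classifiers, it rejects the largest part of the line $s+\mathbb Rv$. The next two routines combine candidates into a classifier with few false negatives.

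Let $B\ge2$ and $\gamma=1/(4(d+1))$. Given candidates $w_1,\dots,w_t$, define the pattern of a point and the weight of a pattern by
$$I_t(x)=\{i\le t:w_i(x)<0\},\qquad \omega_t(I)=2^{|I|-\gamma t}.$$
A point $x$ is *live at step $t$* if $\omega_\tau(I_\tau(x))\le B$ for all $\tau\le t$. Let $\mathcal I_t$ be the set of patterns of live points of $\mathbb R^d$, and put $W_t=\sum_{I\in\mathcal I_t}\omega_t(I)$.

> **Algorithm 1: Boost$(B,v,s)$.** Let $n=\lceil\gamma^{-1}\log_2B\rceil$. For $t=0,\dots,n-1$:
>
> Step 1. In each of $\lceil W_t\rceil$ rounds, independently draw $I\in\mathcal I_t$ with probability $\omega_t(I)/W_t$ and post $\bigcup_{i\in I}S_{w_i}$.
>
> Step 2. Compute a candidate $w_{t+1}$.
>
> Return a centerpoint of $w_1,\dots,w_n$.

> **Algorithm 2: Refine$(k,v,s)$.** Let $e_r=k^{d+3-r/2}\,2^{-k}$.
>
> Level $0$ is Boost$(2^k/k^{d+1},v,s)$.
>
> Level $r+1$ calls level $r$ a total of $d+2$ times. After each call, it posts the result for $\lceil k/e_r\rceil$ rounds. It returns a Radon point of the $d+2$ results.
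>
> Return the result of level $2d+6$.

Centerpoints, Radon points and weak nets are recalled in Section 4.1.

### 3.3 Revealing false positives

The constants $k_0$ and $m$ below depend only on $d$ and are fixed in the analysis.

> **Algorithm 3.** Let $y_0$ be the center of $Y$. For epochs $k=k_0,k_0+1,\dots$, put $n_k=k2^k$.
>
> Step 1. Compute $w=(y,b)$ by Refine$(k,v(y_0),0)$, and post $w$ for $n_k$ rounds.
>
> Step 2. Let $\mathcal N$ be a weak $\frac1{16}$-net of the reports of the first $m$ false positives in these $n_k$ rounds. If there are fewer than $m$, let $\mathcal N=\emptyset$.
>
> Step 3. For each $s\in\mathcal N$, compute $w_s$ by Refine$(k,v(y),s)$ and post it for $n_k$ rounds.

## 4 Theoretical Guarantees

### 4.1 Preliminaries

We use the following standard facts. See Matoušek (2002) for (F1), (F3) and (F4).

**(F1)** For a class of VC dimension $h\ge1$ and $N$ i.i.d. samples, the supremum of the probabilities of the sets containing no sample has expectation $O(h\log(2+N)/(N+1))$. This is the $\varepsilon$-net theorem of Haussler and Welzl (1987).

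**(F2)** For such a class, the expected largest difference between empirical and true probabilities tends to zero at a rate depending only on $h$ (Vapnik and Chervonenkis, 1971).

**(F3)** Any $n$ points in $\mathbb R^d$ have a *centerpoint*: a point of their convex hull such that every closed halfspace containing it contains at least $n/(d+1)$ of them. Any $d+2$ points have a *Radon point*, which lies in the convex hulls of two disjoint subfamilies.

**(F4)** Every finite multiset in $\mathbb R^d$ has a *weak $\frac1{16}$-net* of at most $K=K(d)$ points. This is a set that meets every convex set containing at least $1/16$ of the multiset (Alon et al., 1992). Algorithm 3 uses nets of this size.

**(F5)** Consider the lexicographic minimum of a compact convex set of dimension at most $d$, subject to $n$ i.i.d. closed convex constraints and to further independent ones. Suppose a fixed point satisfies all the constraints. Then the minimum violates a fresh copy of the i.i.d. constraint with probability at most $(d+1)/n$ (Clarkson, 1995; Calafiore and Campi, 2005). The order may begin with any linear objective.

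Through Section 4.4, the agents are separable and we consider a copy with $w_*\in Q$. Thus $w_*\in V$ at all times. In Lemmas 1–4, expectations are conditional on the history before the rounds in question.

**Lemma 1.** *Suppose that $n$ rounds post i.i.d. random sets, which reject $x$ with probability $\pi(x)$. Fix a label $\sigma$, and let $\nu$ be the measure $\pi\,dP^\sigma$, with total mass $p$. After these rounds,*
$$\mathbb E\sup_{w\in V}\nu\{x:\operatorname{sign}w(x)\ne\sigma\}\le\frac{C_0\log(2+np)}{n}.$$

*Proof of Lemma 1.* Assume $p>0$. The number $N$ of rejected agents with label $\sigma$ is $\mathrm{Bin}(n,p)$. Given $N$, these agents are i.i.d. from $\nu/p$. For $w\in V$, the halfspace $\{\sigma w<0\}$ contains none of them, and its boundary is null. By (F1), the left side is at most $Cp\,\mathbb E[\log(2+N)/(N+1)]$.

Let $N'\sim\mathrm{Bin}(n+1,p)$. Since $p\,\mathbb P(N=j)/(j+1)=\mathbb P(N'=j+1)/(n+1)$, this bound equals $C\,\mathbb E\log(1+N')/(n+1)$. Jensen's inequality finishes the proof. ∎

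### 4.2 Guarantees for the subroutines

Let $\varphi=\sup_{w\in V}\mathrm{FP}(w)$ at the start of a call, and let $w_*^v$ be the multiple of $w_*$ in $Q_v$. Every level of Refine returns a convex combination of candidates computed during that call. Its output therefore lies in the set $V\cap Q_v$ held at the start of the call, and satisfies
$$w(s)\le w_*^v(s).\tag{1}$$

**Lemma 2.** *The output $w$ of Boost$(B,v,s)$ satisfies $\mathbb E\,\mathrm{FN}(w)\le C(\log B)/B$. The call makes at most $C\log B+C\varphi B(\log B)^{d+2}$ expected mistakes.*

*Proof of Lemma 2.* Define
$$\Phi_t(x)=\sum_{I\in\mathcal I_t,\ I\subseteq I_t(x)}\omega_t(I),\qquad Z_t=\int\Phi_t\,dP^+.$$
At step $t$, a point $x$ is rejected with probability $\Phi_t(x)/W_t$. As $Z_t\le W_t$, the step makes at most $Z_t+1$ false negatives in conditional expectation. By Lemma 1,
$$\mathbb E\Big[\int_{\{w_{t+1}<0\}}\Phi_t\,dP^+\ \Big|\ \text{history before step }t\Big]\le C_0\log(3+Z_t).\tag{2}$$
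Both statements are trivial if $W_t=0$.

Every pattern in $\mathcal I_{t+1}$ equals $I$ or $I\cup\{t+1\}$ for some $I\in\mathcal I_t$. Summing over both extensions gives
$$\Phi_{t+1}\le\Phi'_{t+1}:=2^{-\gamma}\,\Phi_t\cdot\big(1+2\cdot\mathbf 1\{w_{t+1}<0\}\big).$$
Put $Z'_{t+1}=\int\Phi'_{t+1}\,dP^+$. By (2) and Jensen's inequality,
$$\mathbb EZ_{t+1}\le\mathbb EZ'_{t+1}\le F(\mathbb EZ_t),\qquad F(z)=2^{-\gamma}\big(z+2C_0\log(3+z)\big).$$
The function $F$ is increasing, and $F(C_1)\le C_1$ for some $C_1\ge1$. Since $Z_0\le1$, all these expectations are at most $C_1$. The call therefore makes at most $n(C_1+1)$ expected false negatives.

If $x$ is live at step $t$ but not at step $t+1$, then $\Phi'_{t+1}(x)\ge\omega_{t+1}(I_{t+1}(x))>B$. By Markov's inequality, the points that are not live at step $n$ have expected $P^+$-mass at most $nC_1/B$.

A point that is live at step $n$ satisfies $|I_n(x)|\le\gamma n+\log_2B<n/(d+1)$. On the other hand, if the centerpoint has $w(x)<0$, then (F3) gives at least $n/(d+1)$ candidates with $w_i(x)\le w(x)<0$. So $w$ accepts every live point, which proves the bound on $\mathrm{FN}(w)$.

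Finally, $n$ halfspaces in $\mathbb R^d$ produce at most $(n+1)^d$ patterns. The call thus lasts at most $n((n+1)^dB+1)$ rounds. Each round posts a union of at most $n$ candidates, and so has false positive probability at most $n\varphi$. ∎

**Lemma 3.** *For $k\ge k_0$, the output $w$ of Refine$(k,v,s)$ satisfies $\mathbb E\,\mathrm{FN}(w)\le2^{-k}$. The call makes at most $Ck(1+2^k\varphi)$ expected mistakes.*

*Proof of Lemma 3.* We show by induction that level $r\le2d+6$ satisfies the stated mistake bound, with a constant depending on $r$, and has $\mathbb E\,\mathrm{FN}\le e_r$. For $r=0$ this follows from Lemma 2 when $k_0$ is large. We may also assume $e_0\le1$.

Let $u_1,\dots,u_{d+2}$ be the results obtained inside level $r+1$. Each is posted for at most $2k/e_r$ rounds. Since $e_r\ge2^{-k}$, this costs at most $2k(1+2^k\varphi)$ expected mistakes.

For $i<j$, the classifier $u_j$ belongs to the set $V$ obtained after posting $u_i$. Lemma 1 and Jensen's inequality give
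$$\mathbb E\,P^+\{u_i<0,\ u_j<0\}\le C_0\log(2+2k)\,e_r/k.$$
The Radon point is negative at $x$ only if two of the $u_i$ are. Its expected false negative mass is therefore at most $(d+2)^2C_0\log(2+2k)\,e_r/k$. For large $k_0$, this is at most $e_r/\sqrt k=e_{r+1}$. Finally, $e_{2d+6}=2^{-k}$. ∎

The next lemma extracts what the learner needs from manipulated reports.

**Lemma 4.** *Post $w=(y,b)\in Q$ for $n$ rounds, put $v=v(y)$, and form $\mathcal N$ as in Algorithm 3. Let $w_s\in Q_v$, for $s\in\mathcal N$, be any random classifiers satisfying (1). Set*
$$U=\{x:\ w(x)\ge0\text{ and }w_s(x)\ge0\text{ for all }s\in\mathcal N\}.$$
*If $m$ is large enough, then $\mathbb E\,P^-(U)\le\mathrm{FP}(w)/8+m/n$.*

*Proof of Lemma 4.* Write $p=\mathrm{FP}(w)$, and let $N\sim\mathrm{Bin}(n,p)$ count the false positives. The event $N<m$ contributes at most $p\,\mathbb P(N<m)\le pm\,\mathbb E[1/(N+1)]\le m/n$.

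Otherwise consider the convex set
$$G=\{x:\ w_s(x)>w_*^v(x)\text{ for all }s\in\mathcal N\}.$$
It contains every negative agent in $U$. By (1) it misses $\mathcal N$, so it contains fewer than $m/16$ of the $m$ reports.

All classifiers in $Q_v$ have slope one along $v$. Hence $G$ is invariant under translation along $v$, and it contains a report exactly when it contains the corresponding true feature vector. These $m$ vectors are i.i.d. from the distribution of false positives. Moreover, $G$ is an intersection of at most $K$ sets defined by affine inequalities, and such intersections have VC dimension bounded in terms of $d$. By (F2), for large $m$, the expected share of false positives lying in $G$ is at most $1/16+1/16$. ∎

### 4.3 Mistake bound

**Theorem 1.** *Suppose Assumptions 1–3 hold and the distribution is separable. The algorithm of Section 3 makes at most $C\log^2T$ expected mistakes in its first $T$ rounds. In these rounds it posts only constant rules and unions of at most $C\log T$ halfspaces.*

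*Proof of Theorem 1.* Let $\varphi_k=\sup_{w'\in V}\mathrm{FP}(w')$ at the start of epoch $k$. A negative agent outside $U$ is rejected by $w$ or by some $w_s$. Each of these at most $K+1$ classifiers is posted for $n_k$ rounds. Lemma 4 and Lemma 1, with $\sigma=-1$, give
$$\mathbb E\varphi_{k+1}\le\frac{\mathbb E\varphi_k}{8}+\frac{m+(K+1)C_0\log(2+n_k)}{n_k}\le\frac{\mathbb E\varphi_k}8+C2^{-k}.$$
Since $\varphi_{k_0}\le1$, it follows that $\mathbb E\varphi_k\le C2^{-k}$.

By Lemma 3, the expected number of mistakes in epoch $k$ is at most
$$(K+1)\Big(Ck\big(1+2^k\mathbb E\varphi_k\big)+n_k\big(2^{-k}+\mathbb E\varphi_k\big)\Big)\le Ck.$$
Epoch $k$ lasts at least $2^k$ rounds, so only epochs $k\le k_0+\log_2T$ matter. The copy therefore makes at most $C\log^2T$ expected mistakes in its first $T$ rounds. The same bound on $k$ limits the size of the unions posted by every copy.

Rounds are assigned before the agent is drawn, so each copy sees i.i.d. agents. The copy containing $w_*$ is never retired, and no other copy exceeds its mistake count by more than one. Summing over the copies and adding the initialization proves the theorem. ∎

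### 4.4 The role of manipulation by positive agents

The second logarithm in Theorem 1 pays for observing positive agents. It can be removed when their features are available, for instance through verification after approval.

**Theorem 2.** *In the setting of Theorem 1, suppose that $A_t$ is disclosed after the prediction whenever $\ell_t=+1$. Then a learner that posts only constant rules and single halfspaces makes at most $C\log T$ expected mistakes.*

*Proof of Theorem 2.* Use the initialization and copies of Section 3.1. The learner now knows the constraint $\ell\,w'(A)\ge0$ of every agent who is not a false positive. Epoch $k\ge1$ starts with a classifier $w=(y,b)\in Q$, arbitrary for $k=1$. With $n=2^k$ and $v=v(y)$, proceed as follows.

1. Post $w$ for $n$ rounds and form $\mathcal N$.
2. Post $w$ for $n$ more rounds. For each $s\in\mathcal N$, let $w_s$ minimize $w'(s)$ over $Q_v$ subject to the known constraints of this step, with lexicographic tie-breaking.
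3. Post $w$ and each $w_s$ for $n$ rounds. The next classifier $w^+$ is the lexicographic minimum of $Q_v$ subject to the known constraints of this step.

Retire a copy if one of its programs is infeasible. In the copy containing $w_*$, each $w_s$ satisfies (1), and (F5) gives $\mathbb E\operatorname{err}(w_s)\le\operatorname{err}(w)+(d+1)/n$.

Only negative agents in $U$ are false positives under every classifier of step 3. Applying (F5) to each block of that step, and then Lemma 4, gives
$$\mathbb E\operatorname{err}(w^+)\le\mathbb E\,P^-(U)+\frac{(K+1)(d+1)}n\le\frac{\operatorname{err}(w)}8+\frac Cn.$$
So every classifier posted in epoch $k$ has expected error at most $C2^{-k}$. Each epoch costs at most $C$ expected mistakes, and there are $O(\log T)$ epochs. ∎

### 4.5 Mistakes and manipulations without separability

For $\lambda\in[0,1]$, let the loss of a round be $\mathbf 1\{\text{mistake}\}+\lambda\mathbf 1\{\text{manipulation}\}$. Write $f_w(A,\ell)$ for this loss when $w$ is posted. The following bound uses exponential weights with exploration by a constant rule, as in Ahmadi et al. (2023). Its analogue for finite classes and $\lambda=0$ is due to Hutton et al. (2026).

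**Theorem 3.** *Suppose Assumptions 1 and 3 hold, with arbitrary labels. Given $T$ and $\lambda$, a learner that posts only $\emptyset$ and single halfspaces has expected total loss at most*
$$T\inf_w\mathbb Ef_w+C\sqrt{dT\log T},$$
*where $C$ is an absolute constant.*

*Proof of Theorem 3.* Put $\theta=\sqrt{d\log T/T}$. We may assume $\theta\le1/4$, since otherwise the bound is trivial. Reject the first $\lceil\theta T\rceil$ agents.

Each $w$ divides $\mathbb R^d$ into a rejected part, a slab in which agents manipulate, and a truthfully accepted part. Let $\mathcal C$ contain one classifier for each division induced on the sample. Sauer's lemma gives $\log|\mathcal C|=O(d\log T)$. The sets on which two divisions differ form a class of VC dimension $O(d)$. By (F1), restricting to $\mathcal C$ raises the optimal loss per round by $O(\theta)$ in expectation.

The function $g_w=f_w-\mathbf 1\{\ell=-1\}-\lambda$ vanishes on the slab of $w$, and $|g_w|\le2$. Maintain exponential weights $p_t$ on $\mathcal C$ with learning rate $\theta$. Post $\emptyset$ with probability $2\theta$, and otherwise post $w\sim p_t$. The agent is truthful with probability
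$$\pi_t(A)=2\theta+(1-2\theta)\,p_t\{w:A\text{ is outside the slab of }w\}.$$
Almost surely, the agent is truthful exactly when the report is off the boundary of the posted set.

Use the estimate $\hat g_w=g_w/\pi_t(A)$ in truthful rounds and $\hat g_w=0$ otherwise. It is unbiased, and it satisfies $\theta|\hat g_w|\le1$ and $\mathbb E\sum_wp_t(w)\hat g_w^2\le8$. The standard second-order bound for exponential weights gives regret at most $\theta^{-1}\log|\mathcal C|+8\theta T$. Exploration adds at most $4\theta T$. Every term is $O(\theta T)$. ∎

## 5 Lower Bounds

In this section the norm is Euclidean, $c>0$ is arbitrary, and the learner may post any closed set. We place the agents in a tiny, nearly flat region. At that scale the rejected set is almost convex, and accepted agents reveal almost nothing about their last coordinate.

### 5.1 Reduction to a height game

A *configuration* is a finite list of types. Type $j$ has a location $x_j\in\mathbb R^{d-1}$ with $\|x_j\|_2\le4$, a height $h_j\in[-3,3]$, a label $\ell_j$ and a probability $\mu_j$, where $\sum_j\mu_j\le1/2$.

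The configuration comes with an affine *target* $g$ such that $g(x_j)\ne h_j$ for all $j$. A type is *noisy* if $\ell_j\ne\operatorname{sign}(h_j-g(x_j))$. The noise is at most $\eta$ if noisy types carry at most an $\eta$ fraction of the probability at each point $(x,h)$. A *family* is a finite set of configurations that differ only in their heights and targets.

The player knows the family. In each round it chooses a threshold function $H:\mathbb R^{d-1}\to[-\infty,\infty]$. Type $j$ is then drawn with probability $\mu_j$, and with the remaining probability nothing is drawn. The type is rejected if $h_j<H(x_j)$ and accepted otherwise. The player sees $j$ and the decision, and sees $h_j$ only on rejection. Its regret is its expected number of mistakes minus $T$ times the total probability of noisy types.

For a parameter $\iota\in(0,1]$, we require $H$ to be *$\iota$-concave*. This means that every convex combination $(\bar x,\bar h)$ of points $(x,h)$ with $\|x\|_2\le4$, $|h|\le3$ and $h<H(x)$ satisfies $H(\bar x)\ge\bar h-\iota$.

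**Lemma 5.** *Let $d\ge2$. Fix $T$, $\iota$ and a family with noise at most $\eta<1/2$. Suppose that every randomized player has regret at least $\Gamma>0$ on some configuration. Then every learner has regret at least $c_d\Gamma$ on some distribution with a density, bounded support and noise at most $\eta$.*

*Proof of Lemma 5.* Let $\beta>0$ be small, and put $\delta=\beta^{3/2}$ and $\Lambda(x,h)=(\beta x,\delta h)$. All limits are as $\beta\to0$, with the family, $T$, $\iota$ and $\rho$ fixed.

*The distributions.* Let $\xi=(\xi',\xi'')$ be uniform on a fixed centered cube in $\mathbb R^{d-1}\times\mathbb R$ of diameter at most one. Take the cube so small that, in every configuration, its translates around distinct points $(x_j,h_j)$ are disjoint and miss the graph of $g$.

With probability $\mu_j$, the agent has features $\Lambda((x_j,h_j)+\xi)$ and label $\ell_j$. Otherwise the agent is an *anchor*, uniform on $\{A:\|A\|_2\le10\beta,\ |A_d|\ge\beta\}$ and labeled $\operatorname{sign}(A_d)$. Here $A_d$ is the last coordinate.

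Since $\delta=o(\beta)$, the image of the graph of $g$ classifies the anchors correctly. The distribution thus has noise at most $\eta$, and this hyperplane is Bayes optimal. In particular, every round has nonnegative excess error.

*Wild sets are costly.* Let $\mathcal B=\Lambda\{(x,h):\|x\|_2\le4.5,\ |h|\le5\}$. Call $S$ *tame* if $z_d-A_d\ge\rho/2$ whenever $A\in\mathcal B$ is accepted and $z$ is a nearest point of $S$ to $A$. Call $S$ *wild* otherwise.

Suppose that $A$ and $z$ witness wildness. If $\|z-A\|_2\le\rho-15\beta$, all anchors are accepted. Otherwise the unit vector $u$ pointing from $A$ to $z$ has $u_d\le0.6$. Choose a unit vector $e$ with $e_d=-1/2$ whose horizontal part points along that of $u$, or in any direction if that part is zero. Then
$$u^\top e=\tfrac{\sqrt3}2\sqrt{1-u_d^2}-\tfrac12u_d\ge0.39.$$
Every $A'$ within $\beta/2$ of $A+4\beta e$ lies in the negative anchor region and satisfies $u^\top(A'-A)\ge\beta$. Hence $\|A'-z\|_2^2\le\rho^2-\rho\beta+21\beta^2\le\rho^2$, and $A'$ is accepted. In both cases, a wild set has excess error at least $\alpha=20^{-d}/2$.

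*Tame sets give admissible thresholds.* Under a tame set, an accepted point of $\mathcal B$ stays accepted when it is raised within $\mathcal B$. Given $\xi$, the decisions are therefore described by
$$H(x)=\inf\{h:\ \Lambda((x,h)+\xi)\text{ lies in }\mathcal B\text{ and is accepted}\}.\tag{3}$$
To check $\iota$-concavity, let $\bar A=\sum_l\lambda_lA^l$ be a convex combination of rejected points of $\mathcal B$. Suppose that the point $\iota\delta$ below $\bar A$ lies in $\mathcal B$ and is accepted, with nearest point $z$. Then
$$\sum_l\lambda_l\|z-A^l\|_2^2=\|z-\bar A\|_2^2+\sum_l\lambda_l\|A^l-\bar A\|_2^2\le\rho^2-\iota\delta\rho+\delta^2+100\beta^2<\rho^2,$$
because $\beta^2=o(\delta)$. So some $A^l$ is accepted, a contradiction.

*The player.* The player simulates the learner and draws $\xi$ and the anchors itself. For a wild set it chooses $H\equiv+\infty$, learns the height of the drawn type, and computes the true report. For a tame set it chooses (3). On rejection it again knows the true report. On acceptance of type $j$, it gives the learner the label $\ell_j$ and the report of the raised point $\Lambda(x_j+\xi',5)$.

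We show that this last substitution changes the law of each observation by $o(1)$ in total variation, uniformly over tame $S$. Fix $j$ and $\xi''$. The agent is then uniform on a cube $G$ of side $\Theta(\beta)$ in a horizontal hyperplane $\Pi$. Let $E\subseteq\Pi$ be the set of accepted points. Let $\Pi'$ be the horizontal hyperplane at height $5\delta$, identified with $\Pi$ by vertical translation.

For $A\in E\cap G$, let $\Psi(A)$ be the point where the segment from $A$ to its report meets $\Pi'$. The agents $A$ and $\Psi(A)$ give the same report. Horizontally, $\Psi$ moves $A$ toward that report by at most $20\delta$. Under our identification, $\Psi$ thus maps $E\cap G$ into $E\cap G^+$, where $G^+$ is the $20\delta$-neighborhood of $G$. Moreover, for almost every $\xi''$, the image of Lebesgue measure satisfies
$$\Psi_\#\big(\mathrm{vol}|_{E\cap G}\big)\le(1-40\delta/\rho)^{-(d-1)}\,\mathrm{vol}.\tag{4}$$

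To prove (4), take finite sets $S_n$ increasing to a dense subset of $S$. Define $\Psi_n$ in the same way, at those $A\in E\cap G$ whose nearest point in $S_n$ is unique and at least $\rho/4$ higher than $A$. On each Voronoi cell of $S_n$, the map $\Psi_n$ is a homothety of ratio at least $1-40\delta/\rho$ into the same cell. So (4) holds for $\Psi_n$. Euclidean nearest points are unique almost everywhere, and hence $\Psi_n\to\Psi$ almost everywhere. Fatou's lemma gives (4) on open sets, and therefore on all Borel sets.

The measures $\Psi_\#(\mathrm{vol}|_{E\cap G})$ and $\mathrm{vol}|_{E\cap G}$ have equal mass. By (4), they differ in total variation by
$$O\big(\delta\,\mathrm{vol}(G^+)+\mathrm{vol}(G^+\setminus G)\big)=o(\mathrm{vol}(G)).$$
Placed on $\Pi'$, the first measure generates the true reports and the second generates the simulated ones. This proves the claim.

*Conclusion.* The true and simulated transcripts of $T$ rounds differ by $o(1)$ in total variation. The player's mistakes number at most the simulated learner's mistakes plus the wild rounds. If the learner has regret $\Delta$, it posts at most $\Delta/\alpha$ wild sets in expectation. So the player's regret is at most $(1+1/\alpha)\Delta+o(1)$, uniformly over the family. Taking $\beta$ small proves the lemma. ∎

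### 5.2 Separable agents

**Theorem 4.** *Let the norm be Euclidean and $d\ge3$. For all sufficiently large $T$ and every learner, there is a separable distribution with a density and bounded support on which the learner makes at least*
$$c_d\left(\frac{\log T}{\log\log T}\right)^2$$
*expected mistakes in $T$ rounds.*

The construction has $k$ stages. In each stage, rare negative agents force the learner to locate a height precisely, which takes $k$ false negatives. The positive agents who carry this information are hidden among decoys, so the learner cannot collect it ahead of time.

*Proof of Theorem 4.* For an integer $k\ge2$, put
$$N=k^2,\qquad R=32N^2,\qquad T_0=0,\qquad T_i=R^{2k+3i+2}\ \ (i\in[k]),\qquad M=12NT_k.$$
We construct a noiseless family on which every player makes at least $N/2$ expected mistakes in $T_k$ rounds, on average over the configuration. Since $\log T_k=O(k\log k)$, Lemma 5 then gives the theorem. We use two location coordinates and set any others to zero.

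*Parameters.* Draw independent uniform digits $\sigma_1,\dots,\sigma_k\in[R]$ and $\tau_1,\dots,\tau_N\in\{0,\dots,M-1\}$. Define scales by
$$s_1=\frac1{4R},\qquad q_i=\frac{s_i^2}8,\qquad \zeta_i=\frac{q_iM^{-N}}2,\qquad s_{i+1}=\frac{\zeta_i}{20R},$$
and take $\iota=\zeta_k$. Let
$$p_i=\sum_{l\le i}\sigma_ls_l,\qquad u_n=\sum_{l\le n}\tau_lM^{-l}.$$
The set $\mathcal P_i$ of possible values of $p_i$ consists of $R^i$ points of $[0,1/2]$, at mutual distance at least $s_i$. Also $|p_k-p_i|\le\zeta_i/10$.

*Types.* Stage $i\in[k]$ owns the indices $n=(i-1)k+j$ for $j\in[k]$. It has two kinds of types.

- For every $p\in\mathcal P_i$ and every such $n$, there is a positive type $(p,n)$ at location $(2p,q_i)$, with probability $R^{-k-j}$. If $p\ne p_i$, it is a *decoy* and has height $p^2$. If $p=p_i$, it is *clue $n$* and has height $p_i^2+q_i(u_n+M^{-n})$.
- There are three negative types, called *keys*, at $(-4,0)$, $(4,0)$ and $(0,1)$. Their probabilities are $\kappa_i$, $\kappa_i$ and $\kappa_i/R$, where $\kappa_i=R^{-2k-3i}$. Their heights are the values of
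$$g_i(x)=p_ix_1+u_{ik}x_2-p_i^2-\zeta_i.$$

Only the heights depend on the digits, and the probabilities sum to less than $1/2$.

The target is $g(x)=p_kx_1+ux_2-p_k^2$, where $u=u_N+M^{-N}/2$. It satisfies
$$g(2p,q_i)=p^2-(p-p_k)^2+q_iu.$$
This is below the height of a clue, since $u<u_n+M^{-n}$. It is below the height of a decoy, since then $(p-p_k)^2\ge s_i^2/4>q_i$. At the keys, $g-g_i\ge\zeta_i-6|p_k-p_i|>0$. Every configuration is therefore noiseless.

*Plan.* Let $\mathcal E$ be the event that fewer than $N$ mistakes occur in $T_k$ rounds. We discard five exceptional events and show that, on the rest of $\mathcal E$, every clue is rejected. That would be $N$ mistakes, so $\mathcal E$ is covered by the exceptional events.

We use one consequence of optional stopping. Sum the conditional mistake probabilities, given the configuration, the past and the current threshold, over the rounds up to and including the $N$th mistake. This sum has expectation at most $N$. We call this the *mistake budget*.

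*(a) Keys do not arrive early.* Except with probability $3k/R$, for every $i$ no key of stage $i$ is drawn by round $T_{i-1}$. This is a union bound, since $\kappa_iT_{i-1}\le1/R$.

*(b) Clues are not found early.* Fix $i$. Consider a reference run with the same draws and coins, in which all positive types of stages $\ge i$ have their decoy heights and all keys of these stages are accepted. This run is independent of $\sigma_i$.

Clues are higher than the corresponding decoys. So, given (a), the two runs agree through round $T_{i-1}$ until the reference run rejects a positive type of stage $\ge i$ whose $i$th digit is $\sigma_i$. On $\mathcal E$, the first such rejection would be among the first $N$ mistakes of the reference run. This has probability at most $N/R$. After discarding total probability $kN/R$, for every $i$ no clue of stage $\ge i$ is rejected by round $T_{i-1}$.

*(c) Heights are not guessed.* Fix an index $n$ in stage $i$. The *carriers* of $\tau_n$ are the clues $n'\ge n$ and the third keys of stages $\ge i$. No other height depends on $\tau_n$. Let $t_n$ be the first round in which a carrier is drawn and rejected, and put
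$$\theta_t=\frac{H_t(2p_i,q_i)-p_i^2}{q_i}.$$
Through round $t_n$, the thresholds agree with those of a run in which all carriers are accepted. That run is independent of $\tau_n$. For each $t$, at most three values of $\tau_n$ give $|\theta_t-u_n|\le M^{-n}$. After discarding probability $3NT_k/M=1/4$, for every $n$ each round $t\le\min(t_n,T_k)$ is of one of two kinds.

- *High:* $\theta_t>u_n+M^{-n}$. Clue $n$ would be rejected if drawn.
- *Low:* $\theta_t<u_n-M^{-n}$. Some key of stage $i$ would be accepted if drawn.

For the second assertion, suppose all three keys would be rejected. The point $(2p_i,q_i)$ lies in the triangle of their locations. By $\iota$-concavity,
$$H_t(2p_i,q_i)\ge g_i(2p_i,q_i)-\iota\ge p_i^2+q_i(u_n-M^{-n}),$$
so the round is not low.

*(d) The player cannot wait.* Every high or low round has mistake probability at least $\kappa_i/R=R/T_i$. If $t_n>T_i$, these probabilities sum to at least $R$. By the mistake budget and Markov's inequality, this happens on $\mathcal E$ with probability at most $N/R$. After discarding total probability $N^2/R$, we have $t_n\le T_i$ for every $i$ and every $n$ in stage $i$.

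*(e) The player cannot skip a clue.* By (a), (b) and (d), the carrier rejected in round $t_n$ belongs to stage $i$. Consider any high or low round.

If a clue $n'>n$ of this stage would be rejected, then $\theta_t>u_n$, so the round is high. These clues together are at most $2/R$ times as likely as clue $n$, which would be a mistake.

If the third key would be rejected, then either the round is high or one of the first two keys would be accepted. The mistake probability is then at least $\kappa_i$, which is $R$ times the probability of the third key.

So the probability of rejecting a carrier of stage $i$ other than clue $n$ is at most $3/R$ times the mistake probability. By the mistake budget, after discarding total probability $3N^2/R$, the type rejected in round $t_n$ is clue $n$ for every $n$.

This completes the plan, and gives
$$\mathbb P(\mathcal E)\le\frac{3k+kN+4N^2}{R}+\frac14\le\frac12.$$
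The player therefore makes at least $N/2$ expected mistakes. ∎

### 5.3 Necessity of separability

Without manipulation, bounded label noise still allows polylogarithmic regret. With manipulation, noisy agents far from the boundary can be arranged to give the same reports as misclassified agents near it.

**Theorem 5.** *Let the norm be Euclidean, $d\ge2$, $0<\eta<1/2$ and $\eta T\ge1$. Every learner has regret at least $c_d\sqrt{\eta T}$ on some distribution with a density, bounded support and noise at most $\eta$.*

*Proof of Theorem 5.* Let $J=\lfloor\sqrt{\eta T}\rfloor$ and $\varepsilon=\eta/(4J)$, so that $\varepsilon T\ge J/4$. We use one location coordinate. At each $x_j=j/J$, for $j\in[J]$, place three types:

- a positive type $j^+$ with probability $\varepsilon$;
- a negative type $j^-$ with probability $\varepsilon$;
- a positive type with probability $(1-\eta)/(4J)$ and height $3$.

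In configuration $0$, every $j^+$ has height $x_j^2$, every $j^-$ has height $3$, and $g\equiv-1$. Configuration $j\in[J]$ exchanges the heights of $j^+$ and $j^-$ for that one index. Its target is $g(x)=2x_jx-x_j^2+1/(2J^2)$. All configurations have noise at most $\eta$.

Say that a round *tests* $j$ if $H(x_j)>x_j^2$. Let $n_j$ be the expected number of such rounds in configuration $0$. The regret in that configuration is at least $\varepsilon\sum_jn_j$. Suppose it is at most $J/64$. Then some $j$ has $\varepsilon n_j\le1/64$, and hence $n_j\le T/16$.

Couple the runs on configurations $0$ and $j$. They agree until $j^+$ or $j^-$ is drawn in a round that tests $j$, which has probability at most $2\varepsilon n_j\le1/32$. The run on configuration $0$ tests $j$ in more than $T/2$ rounds with probability at most $1/8$.

Thus, with probability at least $1/2$, the run on configuration $j$ has at least $T/2$ rounds that do not test $j$. Each has excess error at least $\varepsilon$, and no round has negative excess error. The regret on configuration $j$ is therefore at least $\varepsilon T/4\ge J/16$. Lemma 5, with $\Gamma=J/64$ and $\iota=1$, completes the proof. ∎

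## 6 Concluding Remarks

The lower bounds are worst-case statements. Their distributions depend on $T$ and have a positive but very small margin, so they are consistent with the finite bounds of Shen et al. (2024). They do not cover models in which agents respond to acceptance probabilities instead of a realized rule.

Theorem 1 bounds mistakes only, and its constant grows at least exponentially in $d$. We leave open a polynomial dependence on $d$, and the factor $(\log\log T)^2$ between Theorems 1 and 4.
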